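\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\sL}{\mathtt{L}}
\newcommand{\sR}{\mathtt{R}}
\newcommand{\sI}{\mathtt{I}}
\newcommand{\sH}{\mathtt{H}}
\newcommand{\sU}{\mathtt{U}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{alg}{Algorithm}

\begin{document}

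\begin{center}
{\LARGE\bfseries\sffamily Controlled invariant sets can have\\[2mm] any compact set of exceptional scalings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
For a strictly stable linear system, the maximal robust positively invariant set is known to be finitely determined for all scalings of the disturbance set but at most one. We show that no such statement holds for systems with a control input. There is one controllable system with $23$ states and $A^2=0$ for which, under suitable polytopic constraints, any given compact set of positive numbers is exactly the set of input scalings at which the maximal controlled invariant set is not finitely determined. At these scalings it is not even a polytope. Rational constraints suffice if the given set is effectively closed. For strictly stable controllable systems with polytopic constraints, we determine all possible sets of exceptional scalings up to countably many points. The construction carries over to robust controlled invariant sets and scaled disturbances.

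\section{Introduction}

Controlled invariant sets describe where a constrained system can be operated indefinitely. The largest one is usually computed by a set iteration \cite{Bertsekas1972,Blanchini1994}, and it is called finitely determined if this iteration terminates. We consider linear systems
\begin{equation}
\label{eq:system}
x(k+1)=A\,x(k)+E\,d(k)
\end{equation}
subject to
\begin{equation}
\label{eq:constraints}
x(k)\in\X \quad\text{and}\quad d(k)\in\alpha\,\D^\ast \quad\text{for every } k\in\N,
\end{equation}
and we ask for which scalings $\alpha>0$ the iteration can fail to terminate.

If $d$ is a disturbance and $A$ is strictly stable, the answer was given by Schulze Darup, Schaich, and Cannon \cite[Thm.~6]{SSC2016}. There is one critical scaling factor (CSF) $\alpha^\ast$, above which the maximal robust positively invariant (MRPI) set is empty, and this set is finitely determined for every $\alpha\neq\alpha^\ast$. The same authors compare this with the case that $d$ is a control input. They prove that the maximal controlled invariant (MCI) set varies continuously with $\alpha$ \cite[Thm.~9]{SSC2016} and conclude that it has no critical scaling. Their comparison does not cover finite determinedness.

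It is well known that maximal (robust) controlled invariant sets need not be finitely determined (see, e.g., \cite[Sect.~4]{Rungger2017} and \cite[Exmp.~4]{SSC2016}). Convergence of the related iterations is studied in \cite{Liu2022,SchulzeDarup2014}, and \cite{Trodden2019} carries the scaling analysis over to controlled systems in order to find scalings for which no invariant set exists. We are not aware of earlier results on the structure of the set of scalings at which termination fails. We call these scalings exceptional.

We show that, apart from elementary restrictions, this set is arbitrary. All results concern polytopic constraints with the origin in their interior. First, for a fixed strictly stable and controllable pair $(A,E)$, the constraints can be chosen such that any given compact set of positive numbers is the exceptional set. Together with a converse, this describes the exceptional sets of strictly stable controllable systems up to countably many points, both for real and for rational data (Thm.~\ref{thm:main}). For instance, there is a rational system for which the iteration terminates at every computable scaling, but fails to terminate for more than $99\%$ of the scalings in $[1,2]$. Second, for real data, the number of iterations can grow arbitrarily fast near the exceptional set (Cor.~\ref{cor:slow}). Third, arbitrary closed exceptional sets also occur below the CSF when disturbances are scaled in the presence of a control input (Thm.~\ref{thm:robust}). Hence \cite[Thm.~6(iv)]{SSC2016} does not extend to robust controlled invariance, even if a null set or a nowhere dense set of exceptions is allowed. Finally, for planar systems that expand and rotate by an irrational multiple of $\pi$, the MCI set is a polygon exactly above one threshold (Thm.~\ref{thm:planar}). This applies to the controlled example in \cite{SSC2016}.

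Our construction builds on three known ideas. Piecewise affine maps can simulate stack machines \cite{Koiran1994}, which was used for stability problems in \cite{Blondel2001}. A machine that calls itself recursively can be forced to carry out long computations from every initial configuration. This idea is due to Hooper \cite{Hooper1966} (see also \cite{Jeandel2012,Kari2008}), and our recursion is modeled on the one in \cite{Cassaigne2017}. Lastly, a difference-of-convex decomposition turns a continuous piecewise affine map into the optimizer of a convex program \cite{Hempel2015}. L\"ofberg \cite{Lofberg2026} recently combined \cite{Blondel2001} with this fact to show that stability of linear model predictive control is undecidable, and his paper is the closest to ours in method. The new steps are a machine that has an infinite run exactly for a prescribed set of parameter values, and an embedding that turns such runs into infinitely many faces of an MCI set.

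Section~\ref{sec:prelim} fixes definitions and assumptions. The results are presented in Sect.~\ref{sec:results}, and the machine they require is built in Sect.~\ref{sec:machine}. Examples and conclusions follow in Sects.~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{Definitions, assumptions, and known facts}
\label{sec:prelim}

\subsection{Notation}

We write $\R_+=(0,\infty)$ and $\N=\{0,1,\dots\}$. The symbol $\oplus$ denotes Minkowski addition, and $A^{-1}\mathcal S$ is the preimage of $\mathcal S$ under $A$. As usual, a compact convex neighborhood of the origin is called a C-set. A function is \emph{polyhedral} if it is the maximum of finitely many affine functions. Polytopes and functions are \emph{rational} if they can be described with rational coefficients. A set $\K\subseteq\R$ is \emph{effectively closed} if some algorithm lists open intervals with rational endpoints whose union is $\R\setminus\K$.

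\subsection{Controlled invariant sets and exceptional scalings}

Except in Sect.~\ref{subsec:robust}, $d$ is a control input. A set $\Cc\subseteq\X$ is controlled invariant if every $x\in\Cc$ admits a $d\in\alpha\D^\ast$ with $Ax+Ed\in\Cc$. The MCI set $\Cc_{\max}^\alpha$ is the largest such set. The states that can be kept in $\X$ for $k$ steps form the set $\Q_k^\alpha$, where
\begin{equation}
\label{eq:Q}
\Q_0^\alpha:=\X,\qquad \Q_{k+1}^\alpha:=A^{-1}\big(\Q_k^\alpha\oplus(-\alpha E\D^\ast)\big)\cap\X .
\end{equation}
For compact constraints, these sets decrease to $\Cc_{\max}^\alpha=\bigcap_k\Q_k^\alpha$ \cite{Bertsekas1972,Blanchini1994}. In particular, $\Q_k^\alpha=\Cc_{\max}^\alpha$ holds if and only if $\Q_{k+1}^\alpha=\Q_k^\alpha$.

\begin{defn}
A scaling $\alpha\in\R_+$ is exceptional if $\Q_k^\alpha\neq\Cc_{\max}^\alpha$ for every $k\in\N$. The set of exceptional scalings is denoted by $\Ee$.
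\end{defn}

\begin{defn}
A set $\K\subset\R_+$ is admissible if it is closed in $\R$ and either is bounded or contains a half-line.
\end{defn}

\subsection{Assumptions on the system}

\begin{assum}
\label{as:sets}
The pair $(A,E)\in\R^{n\times n}\times\R^{n\times m}$ is controllable, and $\X\subset\R^n$ and $\D^\ast\subset\R^m$ are polytopic C-sets.
\end{assum}

\begin{assum}
\label{as:stable}
All eigenvalues of $A$ have modulus less than one.
\end{assum}

Together, these assumptions imply all assumptions of \cite[Thms.~6 and 9]{SSC2016}.

\subsection{Affine machines}

\begin{defn}
An affine machine with $p$ registers consists of finitely many pairwise disjoint nonempty sets $\Z_i\subseteq[0,1]^p\times[0,1]$, each a finite union of polytopes, and of affine maps $f_i$ with $f_i(z)\in[0,1]^p$ whenever $(z,\theta)\in\Z_i$. A $\theta$-run is a finite or infinite sequence $z_0,z_1,\dots$ such that each step $z_t\to z_{t+1}$ satisfies $(z_t,\theta)\in\Z_{i_t}$ and $z_{t+1}=f_{i_t}(z_t)$ for some $i_t$. The sequence $i_0,i_1,\dots$ is its itinerary. An infinite run is aperiodic if its itinerary is not eventually periodic.
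\end{defn}

We write $\Z:=\bigcup_i\Z_i$. The following standard fact is proven in the appendix.

\begin{lem}
\label{lem:dc}
For every affine machine there is a map $f:\R^{p+1}\to[0,1]^p$ with $f(z,\theta)=f_i(z)$ on each $\Z_i$ such that the components of $f$ and the function $\operatorname{dist}_\infty(\cdot,\Z)$ are differences of polyhedral functions. These can be chosen rational if the machine is rational.
\end{lem}

\section{The effect of scaling in the presence of a control input}
\label{sec:results}

\subsection{Exceptional scalings of controlled invariant sets}

The following theorem is our main result. Statement (i) lists restrictions on $\Ee$. Statements (ii) and (iii) show that, up to countably many points, there are no others.

\begin{thm}
\label{thm:main}
The following statements hold.
\begin{enumerate}
\item[(i)] Under Assums.~\ref{as:sets} and~\ref{as:stable}, there is an admissible set $\K\supseteq\Ee$ such that $\K\setminus\Ee$ is countable. If $A$, $E$, $\X$, and $\D^\ast$ are rational, then $\K$ can be chosen effectively closed with $\K\setminus\Ee\subset\mathbb Q$.
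\item[(ii)] There is a controllable pair $(A,E)$ with $n=23$, $m=12$, entries in $\{0,1\}$, and $A^2=0$ that has the following property. For every admissible set $\K$, there are polytopic C-sets $\X$ and $\D^\ast$ such that $\Ee=\K$ and such that $\Cc_{\max}^\alpha$ is a polytope if and only if $\alpha\notin\K$.
\item[(iii)] If $\K$ in (ii) is effectively closed, then $\X$ and $\D^\ast$ can be chosen rational.
\end{enumerate}
\end{thm}

The proof rests on two lemmas. The first provides a machine that recognizes a given compact set from every initial configuration. It is proven in Sect.~\ref{sec:machine}. The second converts any affine machine into a convex relation.

\begin{lem}
\label{lem:machine}
Let $\Theta\subset(0,1)$ be compact. There is an affine machine with $9$ registers that has an aperiodic infinite $\theta$-run for every $\theta\in\Theta$ and no infinite $\theta$-run for any $\theta\in(0,1)\setminus\Theta$. Either of the following can be achieved in addition.
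\begin{enumerate}
\item[(a)] If $\Theta$ is effectively closed, the machine is rational.
\item[(b)] Given a compact interval $\I\subset(0,1)$ and a locally bounded function $\varphi:\I\setminus\Theta\to\R$, there is a $\theta$-run with at least $\varphi(\theta)$ steps for every $\theta\in\I\setminus\Theta$.
\end{enumerate}
\end{lem}

\begin{lem}
\label{lem:embed}
Let an affine machine with $p$ registers and a polyhedral function $\psi:[0,1]\to[0,\infty)$ be given, and set $q:=p+2$. There are a matrix $H$ and vectors $c_0,c_1$ with positive entries, all rational if the machine and $\psi$ are, such that the sets
\[
\Gamma_\theta:=\Big\{(\omega,\omega')\in\R^q\times\R^q \,\Big|\, H\begin{pmatrix}\omega\\ \omega'\end{pmatrix}\le(1-\theta)\,c_0+\theta\,c_1\Big\},\qquad\theta\in[0,1],
\]
are bounded and have the properties below. Here, $\W_0^\theta:=\R^q$,
\[
\W_{k+1}^\theta:=\{\omega\,|\,\exists\,\omega'\in\W_k^\theta:(\omega,\omega')\in\Gamma_\theta\},\qquad\text{and}\qquad\W_\infty^\theta:=\bigcap\nolimits_k\W_k^\theta .
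\]
\begin{enumerate}
\item[(i)] If $\omega\in\W_1^\theta$, then $(0,\omega)\in\Gamma_\theta$.
\item[(ii)] If $\psi(\theta)\ge q$ and $(\omega,\omega')\in\Gamma_\theta$, then $(\omega',0)\in\Gamma_\theta$.
\item[(iii)] If there is no infinite $\theta$-run, then $\W_{k+1}^\theta=\W_k^\theta$ for some $k$.
\item[(iv)] If $\psi(\theta)=0$ and there is a $\theta$-run with $k\ge1$ steps, then $\W_{k+1}^\theta\neq\W_k^\theta$.
\item[(v)] If $\psi(\theta)=0$ and there is an aperiodic infinite $\theta$-run, then $\W_\infty^\theta$ is not a polytope.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lem.~\ref{lem:embed}]
We add two coordinates to the machine. The first one, $w$, records that the machine has stopped. The second one, $b$, is a budget from which deviations from the machine's dynamics have to be paid.

For $y=(z,w)\in\Y:=[0,1]^{p+1}$ and $f$ as in Lem.~\ref{lem:dc}, let
\[
T(y,\theta):=\Big(f(z,\theta),\ \min\big\{1,\ 2w+\operatorname{dist}_\infty((z,\theta),\Z)\big\}\Big)\in\Y .
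\]
Write the components as $T_j=g_j-h_j$ with $g_j,h_j$ polyhedral in $(y,\theta)$, and set $\Phi:=\sum_j(g_j+h_j)$. After adding the same integer to $g_1$ and $h_1$, we have $\Phi\ge1$ on $\Y\times[0,1]$. Define
\begin{align*}
G(y,y',\theta)&:=\Phi(y,\theta)+\|y'-T(y,\theta)\|_1=\sum\nolimits_j\max\{2h_j(y,\theta)+y_j',\ 2g_j(y,\theta)-y_j'\},\\
s(y,\theta)&:=\Phi(y,\theta)+2w-1+\psi(\theta)\ \ge0 .
\end{align*}
Both functions are polyhedral in all their arguments. Choose a rational $\bar b$ with $s<\bar b$ and $G+1<\bar b$ for all $y,y'\in\Y$ and $\theta\in[0,1]$. Let $\kappa_\Phi$ and $\kappa_T$ be Lipschitz constants of $\Phi$ and $T$ for the $1$-norm, put $\kappa:=\kappa_\Phi+2$, and choose a rational $\lambda>0$ with
\begin{equation}
\label{eq:lambda}
2\lambda\bar b\le1,\qquad\lambda\kappa<1,\qquad\lambda\kappa\kappa_T\le2 .
\end{equation}
Let $\Gamma_\theta$ consist of the pairs $\omega=(y,b)$, $\omega'=(y',b')$ with
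\begin{equation}
\label{eq:Gamma}
y,y'\in\Y,\qquad s(y,\theta)\le b\le2\bar b,\qquad s(y',\theta)\le b'\le2\bar b,\qquad G(y,y',\theta)+\lambda b'\le b .
\end{equation}
These are finitely many affine inequalities in $(\omega,\omega',\theta)$. Let $y^\circ$ be the center of $\Y$ and $o:=(y^\circ,\bar b)$. For every $\theta\in[0,1]$, the pair $(o,o)$ satisfies all of them strictly. Moving the origin of $\R^q$ to $o$ therefore gives the required form with positive $c_0,c_1$. We verify (i)--(v) in the unshifted coordinates, fix $\theta$, and drop it from the notation.

Statements (i) and (ii). The first follows from $G(y^\circ,y)+\lambda b\le G(y^\circ,y)+1<\bar b$. The second follows from
\[
G(y',y^\circ)+\lambda\bar b\le\Phi(y')+\tfrac{p+1}2+\tfrac12\le\Phi(y')-1+q\le s(y')\le b' .
\]

For the other statements, define convex functions on $\Y$ by $V_0:=s$ and
\begin{equation}
\label{eq:VI}
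V_{k+1}(y):=\max\Big\{s(y),\ \min_{y'\in\Y}\big(G(y,y')+\lambda V_k(y')\big)\Big\}.
\end{equation}
By induction, $s\le V_k\le V_{k+1}<\bar b$, and \eqref{eq:Gamma} gives
\begin{equation}
\label{eq:epi}
\W_k=\{(y,b)\,|\,y\in\Y,\ V_k(y)\le b\le2\bar b\}\qquad\text{for }k\ge1 .
\end{equation}
Suppose that $V_k$ is $\kappa$-Lipschitz, as is the case for $k=0$. Since $\lambda\kappa<1$, the unique minimizer in \eqref{eq:VI} is $y'=T(y)$. Hence
\begin{equation}
\label{eq:VT}
V_{k+1}(y)=\max\{s(y),\ \Phi(y)+\lambda V_k(T(y))\},
\end{equation}
and $V_{k+1}$ is $\kappa$-Lipschitz by \eqref{eq:lambda}. Thus \eqref{eq:VT} holds for all $k$. The limit $V:=\lim_kV_k$ is convex and $\kappa$-Lipschitz. It is a fixed point of \eqref{eq:VT} and of \eqref{eq:VI}, again with the unique minimizer $T(y)$, and it describes $\W_\infty$ as in \eqref{eq:epi}.

Statement (iii). An orbit of $T$ along which $w$ is always zero projects to an infinite $\theta$-run. So $w$ becomes positive along every orbit, and from then on it at least doubles until it equals $1$. The relatively open sets $\{y\in\Y\,|\,w(T^k(y))>1/2\}$ thus increase and cover $\Y$. By compactness, there is a $k\ge1$ with $w(T^k(y))=1$ for all $y\in\Y$. Where $w=1$, we have $s\ge\Phi+1$ and thus $V_1=V_0$. By \eqref{eq:VT}, $V_j(T(y))=V_{j-1}(T(y))$ implies $V_{j+1}(y)=V_j(y)$. Applying this $k$ times gives $V_{k+1}=V_k$.

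Statement (iv). Let $y_t:=(z_t,0)$ for the given run, so that $y_{t+1}=T(y_t)$. Where $w=0$, we have $s=\Phi-1$, and the second term in \eqref{eq:VT} is the larger one. Consequently,
\[
V_{k+1}(y_0)-V_k(y_0)=\lambda^k\big(V_1(y_k)-V_0(y_k)\big)\ge\lambda^k>0 .
\]

Statement (v). Let $y_t:=(z_t,0)$ for the aperiodic run. As in (iv), $V(y_t)>s(y_t)$ for all $t$. Assume that $\W_\infty$ is a polytope. Then $V$ is polyhedral, so one of its affine pieces is active at $y_i$ and $y_j$ for some $i<j$. By convexity, $V$ is affine on the segment $[y_i,y_j]$. For $\tau\in[0,1]$, put $y:=(1-\tau)y_i+\tau y_j$ and $y':=(1-\tau)y_{i+1}+\tau y_{j+1}$. Convexity of $s$ gives $V(y)>s(y)$. Thus $V(y)$ equals the minimum in \eqref{eq:VI}, and
\begin{align*}
V(y)&\le G(y,y')+\lambda V(y')\\
&\le(1-\tau)\big(G(y_i,y_{i+1})+\lambda V(y_{i+1})\big)+\tau\big(G(y_j,y_{j+1})+\lambda V(y_{j+1})\big)\\
&=(1-\tau)V(y_i)+\tau V(y_j)=V(y).
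\end{align*}
Equality in the first line shows that $y'$ is the minimizer, i.e., $T(y)=y'$. Equality in the second line shows that $V$ is affine on $[y_{i+1},y_{j+1}]$. As $y'$ has $w=0$, the definition of $T$ yields $[z_i,z_j]\times\{\theta\}\subseteq\Z$. This segment is connected, so it lies in only one of the disjoint compact sets that form $\Z$. The itinerary therefore has the same entry at times $i$ and $j$. By induction, the same holds at times $i+t$ and $j+t$ for every $t\in\N$, which contradicts aperiodicity.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Statement (i). The set $\Pp_k:=\{(x,\alpha)\,|\,\alpha\ge0,\ x\in\Q_k^\alpha\}$ is a projection of a polyhedron and hence a polyhedron. The set $\F_k:=\{\alpha\in\R_+\,|\,\Q_{k+1}^\alpha=\Q_k^\alpha\}$ is the complement in $\R_+$ of the projection of $\Pp_k\setminus\Pp_{k+1}$. By Fourier--Motzkin elimination, it is a finite union of intervals and points. For rational data, its boundary points are rational and can be computed from $k$. Let
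\[
\K:=\R_+\setminus\bigcup\nolimits_k\operatorname{int}(\F_k).
\]
Then $\Ee\subseteq\K$ and $\K\setminus\Ee\subseteq\bigcup_k\partial\F_k$. It remains to examine small and large $\alpha$.

By Assum.~\ref{as:stable}, there is an $r>0$ such that $\|x\|\le r$ implies $A^jx\in\X$ for all $j\in\N$. Every trajectory that satisfies \eqref{eq:constraints} up to time $k$ obeys $\|x(k)\|\le c\,(\|A^k\|+\alpha)$, with $c$ independent of $k$ and $\alpha$. For one sufficiently large $k$ and all sufficiently small $\alpha$, this is at most $r$, and the trajectory can be continued with $d=0$. So $\F_k$ contains an interval $(0,\underline\alpha)$. It follows that $\K$ is closed in $\R$, and effectively closed for rational data. Next, $Ed(k)=x(k+1)-Ax(k)$ is confined by $\X$ to a bounded subset of the range of $E$. This subset lies in $\alpha E\D^\ast$ for all $\alpha$ above some $\overline\alpha$, and there the sets $\Q_k^\alpha$ do not depend on $\alpha$. Hence $(\overline\alpha,\infty)$ is contained in $\K$ or disjoint from it.

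Statements (ii) and (iii). Let $q:=11$, write $x=(x_1,x_2,v)\in\R^q\times\R^q\times\R$ and $d=(d_1,d_2)\in\R^q\times\R$, and define $(A,E)$ by
\begin{equation}
\label{eq:AE}
Ax+Ed=(x_2,\,d_1,\,d_2).
\end{equation}
This pair has the stated properties. Choose rational numbers $0<\alpha_0<\alpha_1<\bar v$ such that $\K\subset(\alpha_1,\infty)$ and such that $[\bar v,\infty)$ is contained in $\K$ or disjoint from it. Put
\[
\vartheta(v):=\frac{2+v}{4+v},\qquad\Theta:=\vartheta(\K\cap[0,\bar v]),\qquad\psi(\theta):=q\,\frac{\max\{0,\ \vartheta(\alpha_1)-\theta\}}{\vartheta(\alpha_1)-\vartheta(\alpha_0)} .
\]
The function $\vartheta$ is increasing and maps $[-1,\infty)$ into $(0,1)$. Apply Lem.~\ref{lem:machine} to $\Theta$, apply Lem.~\ref{lem:embed} to the resulting machine, and let
\begin{equation}
\label{eq:X}
\X:=\Big\{(x_1,x_2,v)\,\Big|\,-1\le v\le\bar v,\ \ H\begin{pmatrix}x_1\\x_2\end{pmatrix}\le2c_0+(2+v)\,c_1\Big\}.
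\end{equation}
The slice of $\X$ at height $v$ is $\X_v=(4+v)\,\Gamma_{\vartheta(v)}$. Since $c_0$ and $c_1$ are positive, $\X$ is a polytopic C-set and $\X_v$ grows with $v$. Finally, let $\D^\ast:=[-\mu,\mu]^q\times[-1,1]$, where $\mu$ is rational and $\alpha_0\mu\ge\max_{x\in\X}\|x\|_\infty$. If $\K$ is effectively closed, then so is $\Theta$, and all data can be chosen rational.

Assume first that $\alpha<\alpha_0$, so that $\alpha\notin\K$ and $\psi(\vartheta(\alpha))\ge q$. Every $x\in\Q_1^\alpha$ has a successor $(x_2,d_1,d_2)\in\X$ with $d_2\le\alpha$. Thus $(x_2,d_1)\in\X_\alpha$, and $(d_1,0)\in\X_\alpha$ by Lem.~\ref{lem:embed}(ii). From this successor, the constant input $(0,\alpha)$ leads to the states $(d_1,0,\alpha),(0,0,\alpha),(0,0,\alpha),\dots$, all of which lie in $\X$. Hence $\Cc_{\max}^\alpha=\Q_1^\alpha$.

Now assume that $\alpha\ge\alpha_0$. Set $\beta:=\min\{\alpha,\bar v\}$ and $\theta:=\vartheta(\beta)$, and note that $\alpha\in\K$ if and only if $\theta\in\Theta$. We claim that
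\begin{equation}
\label{eq:QW}
\Q_k^\alpha=\{x\in\X\,|\,x_2\in(4+\beta)\,\W_k^\theta\}\qquad\text{for every }k\in\N .
\end{equation}
This is clear for $k=0$. If it holds for $k$, then $x\in\X$ belongs to $\Q_{k+1}^\alpha$ if and only if some $d\in\alpha\D^\ast$ satisfies $(x_2,d_1,d_2)\in\X$ and $d_1\in(4+\beta)\W_k^\theta$. The input bound on $d_1$ is redundant by the choice of $\mu$. Since the slices grow, we may take $d_2=\beta$. The condition then reads $x_2\in(4+\beta)\W_{k+1}^\theta$, which proves \eqref{eq:QW}. By Lem.~\ref{lem:embed}(i), we also obtain
\begin{equation}
\label{eq:section}
\{x_2\,|\,(0,x_2,\beta)\in\Q_k^\alpha\}=(4+\beta)\,\W_k^\theta\qquad\text{for }k\ge1 .
\end{equation}
If $\alpha\notin\K$, then Lem.~\ref{lem:embed}(iii) and \eqref{eq:QW} show that $\Cc_{\max}^\alpha$ equals one of the polytopes $\Q_k^\alpha$. If $\alpha\in\K$, then $\beta>\alpha_1$ and $\psi(\theta)=0$. By Lem.~\ref{lem:embed}(v) and \eqref{eq:section}, $\Cc_{\max}^\alpha$ has an affine section that is not a polytope. It is therefore not a polytope and differs from every $\Q_k^\alpha$.
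\end{proof}

For the MRPI set, the proof of \cite[Thm.~6(iv)]{SSC2016} shows that $O(\log(1/(\alpha^\ast-\alpha)))$ iterations suffice as $\alpha\uparrow\alpha^\ast$. For the MCI set there is no general rate, even if $\Ee$ is a single point.

\begin{cor}
\label{cor:slow}
Let $\K$ be admissible, let $\I\subset\R_+$ be a compact interval, and let $\varphi:\I\setminus\K\to[1,\infty)$ be locally bounded. Then the (real) constraints in Thm.~\ref{thm:main}(ii) can be chosen such that $\Q_k^\alpha\neq\Cc_{\max}^\alpha$ whenever $\alpha\in\I\setminus\K$ and $k\le\varphi(\alpha)$.
\end{cor}

\begin{proof}
In the previous proof, take $\alpha_1<\min\I$ and $\bar v>\max\I$, and use Lem.~\ref{lem:machine}(b) with $\vartheta(\I)$ and $\varphi\circ\vartheta^{-1}$. Lemma~\ref{lem:embed}(iv) and \eqref{eq:section} give $\Q_{k+1}^\alpha\neq\Q_k^\alpha$ for $1\le k\le\varphi(\alpha)$, and hence also for $k=0$.
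\end{proof}

These results are consistent with \cite[Thm.~9]{SSC2016}. In all our systems, $\Cc_{\max}^\alpha$ depends continuously on $\alpha$. What changes at the points of $\K$ is the existence of a finite description by linear inequalities.

\subsection{Exceptional scalings of robust controlled invariant sets}
\label{subsec:robust}

We now let $d$ be a disturbance, as in \cite[Thm.~6]{SSC2016}, and add a control input whose constraints are not scaled:
\begin{equation}
\label{eq:robust}
x(k+1)=A\,x(k)+B\,u(k)+E\,d(k),\qquad x(k)\in\X,\quad u(k)\in\U,\quad d(k)\in\alpha\D^\ast .
\end{equation}
For compact constraints, the maximal robust controlled invariant set is $\widetilde\Cc_{\max}^\alpha=\bigcap_k\widetilde\Q_k^\alpha$ \cite{Bertsekas1972}, where $\widetilde\Q_0^\alpha:=\X$ and
\[
\widetilde\Q_{k+1}^\alpha:=\{x\in\X\,|\,\exists\,u\in\U\ \forall\,d\in\alpha\D^\ast:\ Ax+Bu+Ed\in\widetilde\Q_k^\alpha\}.
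\]

\begin{thm}
\label{thm:robust}
For every closed set $\K\subseteq[0,1]$, there is a system \eqref{eq:robust} with $n=23$, $A^2=0$, a controllable pair $(A,B)$, polytopic C-sets $\X$ and $\U$, and $\D^\ast=[-1,1]$ such that
\begin{enumerate}
\item[(i)] $\widetilde\Cc_{\max}^\alpha$ is nonempty if and only if $\alpha\le\alpha^\ast:=1$,
\item[(ii)] $\widetilde\Cc_{\max}^\alpha$ is finitely determined for every $\alpha\in\R_+\setminus\K$, and
\item[(iii)] $\widetilde\Cc_{\max}^\alpha$ is neither finitely determined nor a polytope for any $\alpha\in\R_+\cap\K$.
\end{enumerate}
All data can be chosen rational if $\K$ is effectively closed.
\end{thm}

\begin{proof}
Let $Ax+Bu+Ed:=(x_2,\,u_1,\,u_2+2d)$. Define $\X$ by \eqref{eq:X} with $\bar v:=3$, $\psi:=0$, and $\Theta:=\{\vartheta(1-2\alpha)\,|\,\alpha\in\K\}$. Let $\U:=[-\mu,\mu]^q\times[-1,1]$ with a rational $\mu\ge\max_{x\in\X}\|x\|_\infty$. For $\alpha>1$, the disturbance $d=-\alpha$ forces $v<-1$, so $\widetilde\Q_1^\alpha=\emptyset$. For $\alpha\le1$, set $\beta:=1-2\alpha$. Whatever the input, the disturbance can force $v\le\beta$, while $u_2=1$ guarantees $v\in[\beta,3]$. As the slices $\X_v$ grow with $v$, the induction used for \eqref{eq:QW} gives
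\[
\widetilde\Q_k^\alpha=\{x\in\X\,|\,x_2\in(4+\beta)\,\W_k^{\vartheta(\beta)}\}.
\]
These sets contain the origin, which proves (i). Statements (ii) and (iii) follow from Lem.~\ref{lem:embed}(i), (iii), and (v) as before.
\end{proof}

\subsection{A single threshold for a class of planar systems}

A qualitative change of the MCI set can also be seen without any special construction. The following theorem is proven in the appendix. It does not require Assum.~\ref{as:stable}.

\begin{thm}
\label{thm:planar}
Let Assum.~\ref{as:sets} hold with $n=2$, and let $A$ have the eigenvalues $\rho e^{\pm\mathrm i\gamma}$, where $\rho>1$ and $\gamma/\pi$ is irrational. Define
\[
\Rr:=\bigoplus\nolimits_{j=1}^\infty\big(-A^{-j}E\D^\ast\big)\qquad\text{and}\qquad\alpha^\dagger:=\max\{\alpha\in\R_+\,|\,\alpha\Rr\subseteq\X\}.
\]
Then $\Cc_{\max}^\alpha$ is a polygon if and only if $\alpha>\alpha^\dagger$, and it meets $\partial\X$ if and only if $\alpha\ge\alpha^\dagger$.
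\end{thm}

The C-set $\Rr$ is the closure of the classical null-controllable region (see, e.g., \cite{Hu2001}). The threshold $\alpha^\dagger$ is the CSF of the time-reversed pair $(A^{-1},-A^{-1}E)$, so it can be approximated with \cite[Alg.~1]{SSC2016}. The theorem does not assert finite determinedness for $\alpha>\alpha^\dagger$.

\section{Construction of the machine}
\label{sec:machine}

This section proves Lem.~\ref{lem:machine}. The machine checks, one interval after another, that $\theta$ does not lie in a gap of $\Theta$. The difficulty is that a run may start with arbitrary register contents. The machine therefore restarts the list of checks over and over in recursive calls.

\subsection{The list of checks}

A \emph{window} is an interval $J=2^{-\ell}[j,j+4]\subseteq[0,1]$ with $j,\ell\in\N$, and its \emph{core} is the open interval $2^{-\ell}(j+1,j+3)$. Let $J_1,J_2,\dots$ list the windows that are disjoint from $\Theta$. Their cores cover $(0,1)\setminus\Theta$. If $\Theta$ is effectively closed, an algorithm can produce such a list, since a window avoids $\Theta$ if and only if finitely many of the intervals describing $\R\setminus\Theta$ cover it.

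We use ten \emph{instructions} on a pair of registers $r=(r_1,r_2)$: the four maps $r\mapsto(r+c)/2$ with $c\in\{0,1\}^2$, their inverses, an idle instruction, and a \emph{test}. The test leaves $r$ unchanged and requires that $\theta\le r_1$ or $\theta\ge r_2$. The \emph{block} of the window $2^{-\ell}[j,j+4]$ begins with $\ell$ of the four maps, where $c$ runs through the binary digits of $(j,j+3)$, least significant first. Their composition is
\[
r\mapsto2^{-\ell}\,(r_1+j,\ r_2+j+3).
\]
The block continues with the test and ends with the $\ell$ inverses in reverse order. Started from any $r\in[0,1]^2$, it stays in $[0,1]^2$ and restores $r$. Its test succeeds if $\theta$ lies outside the window and fails if $\theta$ lies in the core.

The instructions are emitted by a deterministic finite automaton $\mathcal M$ with two work stacks. Initially, each stack holds a marker $\bot$, which no transition removes. Every transition consumes one letter of an infinite input word $\xi=\xi_1\xi_2\cdots$, pushes or pops at most one letter on each work stack, and emits one instruction. We choose $\mathcal M$ and $\xi$ such that the emitted sequence consists of the blocks of $J_1,J_2,\dots$, possibly with idle instructions inserted. In general, we let $\xi$ be this sequence and let $\mathcal M$ copy it. If $\Theta$ is effectively closed, we take $\xi=000\cdots$ and let $\mathcal M$ compute the sequence. This is possible because two stacks simulate a Turing tape.

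\subsection{The recursive program}

Fix an even number $N$ such that the alphabet $\{0,\dots,N/2-1\}$ has room for the letters $0,1,2,\bot$, the letters of $\mathcal M$, and separate names for the transitions of $\mathcal M$. We regard every $\sigma\in[0,1]$ as a stack. Its top letter is $c$ if $\sigma\in[2c/N,(2c+1)/N]$, and it is empty if there is no such $c$. Pushing $c$ is the map $\sigma\mapsto(\sigma+2c)/N$, and popping $c$ is the inverse map. An infinite word $c_1c_2\cdots$ is identified with $\sum_j2c_jN^{-j}$. The following facts are immediate.
\begin{enumerate}
\item[(S1)] Stacks that share their first $j$ letters differ by at most $N^{-j}$. Stacks whose letters first differ at position $j$ differ by at least $N^{-j}$.
\item[(S2)] A stack that begins with $j$ zeros is at most $N^{-j}$. If a nonzero letter follows them, it is at least $2N^{-j-1}$.
\end{enumerate}

The nine registers are a program position, the pair $r$, and six stacks: two counters $\sL,\sR$, the input $\sI$, a history $\sH$, and the work stacks $\sU_1,\sU_2$. We use four compound commands.
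\begin{itemize}
\item $\mathsf{call}(i)$, for $i\in\{1,2\}$, exchanges $\sL$ and $\sR$, then pushes $i$ on $\sR$, and jumps to line 1.
\item $\mathsf{return}$ pops a letter $i\in\{1,2\}$ from $\sR$, then exchanges $\sL$ and $\sR$, and resumes after $\mathsf{call}(i)$.
\item $\mathsf{step}$ performs one transition of $\mathcal M$ on $\sI,\sU_1,\sU_2$, executes the emitted instruction, and pushes the name of the transition on $\sH$. The state of $\mathcal M$ is read from the top of $\sH$. It is the initial state for $\bot$, and the target state for the name of a transition.
\item $\mathsf{undo}$ pops the name of a transition from $\sH$ and reverses its effect on $\sU_1$, $\sU_2$, and $r$. It does not change $\sI$.
\end{itemize}

\begin{alg}
\label{alg:program}
Program of the machine, with a constant $\eta\in[0,1]$ that is specified below.
\begin{enumerate}
\item Require $|\sI-\eta|\le N\,\sL$. Push $\bot$ on $\sH$, $\sU_1$, and $\sU_2$.
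\item While the top of $\sL$ is $0$: pop $\sL$; $\mathsf{call}(1)$; push $0$ on $\sR$; $\mathsf{step}$.
\item While the top of $\sR$ is $0$: $\mathsf{undo}$; pop $\sR$; $\mathsf{call}(2)$; push $0$ on $\sL$.
\item Pop $\bot$ from $\sH$, $\sU_1$, and $\sU_2$; $\mathsf{return}$.
\end{enumerate}
\end{alg}

The program stops if a stack is empty, if the top letters do not fit the current command, if a test or the requirement in line 1 fails, or if $r$ would leave $[0,1]^2$.

This is an affine machine. To see this, encode the finitely many program positions by distinct rationals in $[0,1]$. Once the position and the six top letters are fixed, the command acts as an affine map, and the points $(z,\theta)$ at which it can be executed form a finite union of polytopes. Different positions or top letters give disjoint sets. All coefficients other than $\eta$ are rational.

An \emph{invocation} is the part of a run from an arrival at line 1 to the matching $\mathsf{return}$, if there is one. Its \emph{size} is the number of leading zeros of $\sL$ on arrival, which may be infinite. A command belongs to the innermost invocation in which it occurs. The next lemma holds for every $\eta$.

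\begin{lem}
\label{lem:recursion}
The following statements hold.
\begin{enumerate}
\item[(i)] Unless the machine stops, a call of finite size returns after finitely many commands and leaves $\sL,\sR,\sH,\sU_1,\sU_2$, and $r$ as they were before the call.
\item[(ii)] Every infinite run contains, for each $\nu\in\N$, a call of size at least $\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
Statement (i). We use induction on the size $j$. On arrival, the top of $\sR$ is nonzero. Line 2 moves $j$ zeros from $\sL$ to $\sR$, makes calls of sizes $0,\dots,j-1$, and executes $\mathsf{step}$ $j$ times. Line 3 moves the zeros back, makes calls of sizes $j-1,\dots,0$, and undoes the $j$ transitions. By induction, the inner calls do not interfere. Line 4 then removes the markers and reverses the effect of the call on the counters.

Statement (ii). Assume that all calls in an infinite run have size less than $\nu$. By (i), we can treat each of them as a single command that affects only $\sI$. The run cannot stay in line 2 forever, since the sizes of successive calls in this loop increase by one. It cannot stay in line 3 forever, since this would need infinitely many leading zeros on $\sR$ and thus a call of infinite size. So, from any position, the run reaches a $\mathsf{return}$ that matches none of its calls. There are consequently infinitely many such returns.

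Let $j_t$ be the number of leading zeros of $\sR$ right after the $t$-th of them. If the run resumes in line 2, it enters line 3 with at least $j_t+1$ leading zeros on $\sR$ and moves them to $\sL$. If it resumes in line 3, it pushes one zero on $\sL$ and then moves $j_t$ more. In both cases it makes a call of size at least $j_t-1$ (if $j_t\ge1$), and the exchange in the next $\mathsf{return}$ yields $j_{t+1}\ge j_t+1$. This contradicts the bound $\nu$.
\end{proof}

\subsection{Choice of the constant and correctness}

As long as the machine does not stop, the position and the counters evolve independently of the other registers. Consider their evolution from line 1 with $\sL=000\cdots$ and $\sR=1000\cdots$. The outermost invocation stays in line 2 forever and makes calls of sizes $0,1,2,\dots$. Define $a(t)$ such that the $t$-th $\mathsf{step}$ command overall is the $a(t)$-th $\mathsf{step}$ of the invocation it belongs to, and let
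\begin{equation}
\label{eq:eta}
\eta:=\xi_{a(1)}\,\xi_{a(2)}\,\xi_{a(3)}\cdots .
\end{equation}
The \emph{reference execution} starts with these counters, with $\sI=\eta$, and with $\sH$, $\sU_1$, $\sU_2$, and $r$ equal to zero. It ignores the tests and the requirement in line 1, so it does not depend on $\theta$. By \eqref{eq:eta} and Lem.~\ref{lem:recursion}(i), the $\mathsf{step}$ commands of each of its invocations simulate $\mathcal M$ on $\xi$ from the initial configuration. By induction on the nesting depth, $r$ stays in $[0,1]^2$. No stack is ever empty, and the reference execution is infinite.

\begin{proof}[Proof of Lem.~\ref{lem:machine}]
We first check that the reference execution always meets the requirement in line 1. For the outermost invocation, $\sI=\eta$. An invocation of finite size $j$ goes through the same program positions as the outermost one until it has completed $j$ passes of line 2. At least $j$ input letters are consumed in this period, and the corresponding indices $a(t)$ agree. On arrival, $\sI$ and $\eta$ therefore share their first $j$ letters, and (S1) and (S2) give $|\sI-\eta|\le N^{-j}\le N\,\sL$.

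The reference execution is thus a $\theta$-run up to its first failing test. A test from the block of $J_i$ can only fail if $\theta\in J_i$. For $\theta\in\Theta$, we hence obtain an infinite run. Its nesting depth is unbounded and is zero infinitely often. The changes of the depth are determined by the itinerary, so an eventually periodic itinerary would make the depth a linear function of time up to a bounded error. The run is therefore aperiodic.

Now let $\theta\in(0,1)\setminus\Theta$, and let $J_i$ be a listed window whose core contains $\theta$. Let $t$ be the number of commands of the reference execution up to the point where its outermost invocation executes the test of $J_i$. Assume that there is an infinite $\theta$-run. By Lem.~\ref{lem:recursion}(ii), it contains a call of size at least $t+2$. Line 1 and (S2) then give $|\sI-\eta|\le N^{-t-1}$. By (S1), $\sI$ and $\eta$ cannot have different letters at any of the first $t$ positions, and $\sI$ never becomes empty because the run is infinite. The work stacks and the history are shielded by the new markers $\bot$. The next $t$ commands therefore coincide with the first $t$ commands of the reference execution, including the transitions of $\mathcal M$. So the test of $J_i$ is reached as part of its block, and it fails whatever the value of $r$ at the call. This is a contradiction.

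In case (a), we have $\xi=000\cdots$ and thus $\eta=0$, so the machine is rational. In case (b), $\varphi$ is bounded on each compact set $J_i\cap\I$ by some $t_i\in\N$. We insert $t_i$ idle instructions into $\xi$ before the block of $J_i$. For $\theta\in\I\setminus\Theta$, the first failing test of the reference execution belongs to a window $J_i$ that contains $\theta$. It is preceded by at least $t_i\ge\varphi(\theta)$ commands.
\end{proof}

\section{Examples}
\label{sec:examples}

The first two examples illustrate Thm.~\ref{thm:main}(iii).

\begin{exmp}
The middle-thirds Cantor set in $[1,2]$ is effectively closed. Hence there are rational constraints for \eqref{eq:AE} under which the iteration \eqref{eq:Q} fails to terminate exactly if $\alpha=1+\sum_{j\ge1}c_j3^{-j}$ with all $c_j\in\{0,2\}$.
\end{exmp}

\begin{exmp}
A real number is computable if some program returns, on input $k$, a rational within $2^{-k}$ of it. We use a classical covering argument \cite{Kreisel1957}. For $e=1,2,\dots$, run the $e$-th program on input $e+9$. If it returns a rational, remove from $[1,2]$ the open interval of radius $2^{-e-8}$ around it. The remaining set is effectively closed, contains no computable number, and has Lebesgue measure at least $1-2^{-7}>0.99$. For the corresponding rational system, \eqref{eq:Q} terminates at every computable $\alpha>0$, and in particular at every rational or algebraic one. Yet, for $\alpha$ drawn uniformly from $[1,2]$, the MCI set is not a polytope with probability greater than $0.99$.
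\end{exmp}

The next example shows that the countable difference in Thm.~\ref{thm:main}(i) cannot be omitted.

\begin{exmp}
Let $n=2$, $Ax+Ed=(x_2,d)$, $\D^\ast=[-1,1]$, and $\X=\{x\,|\,|x_2-2x_1|\le1,\ |x_2|\le2\}$. Then $\Q_k^\alpha=\{x\in\X\,|\,|x_2|\le\sigma_k\}$ with $\sigma_0=2$ and $\sigma_{k+1}=(1+\min\{\sigma_k,\alpha\})/2$. For $\alpha\le1$ we find $\sigma_2=\sigma_1$, and for $\alpha>1$ we find $1<\sigma_{k+1}<\sigma_k$ for all $k$. Thus $\Ee=(1,\infty)$, which is not closed.
\end{exmp}

Finally, we revisit the controlled system from \cite[Exmp.~4]{SSC2016}.

\begin{exmp}
Let $\X=[-5,5]^2$, $\D^\ast=[-1,1]^2$,
\[
A=\begin{pmatrix}1.1&0.2\\-0.2&1.1\end{pmatrix},\qquad\text{and}\qquad E=\begin{pmatrix}0.5&0\\0&0.2\end{pmatrix}.
\]
Here $\rho^2=1.25$ and $\tan\gamma=2/11$. The only rational values of the tangent at rational multiples of $\pi$ are $0$ and $\pm1$, so Thm.~\ref{thm:planar} applies. The half-widths of $\Rr$ in the coordinate directions are
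\[
\sum_{j\ge1}\frac{0.5\,|\cos j\gamma|+0.2\,|\sin j\gamma|}{\rho^{j}}\qquad\text{and}\qquad\sum_{j\ge1}\frac{0.5\,|\sin j\gamma|+0.2\,|\cos j\gamma|}{\rho^{j}},
\]
both close to $3.8$, which gives $\alpha^\dagger\approx1.3$. The scalings $1$ and $1.1$ examined in \cite{SSC2016} lie below this threshold. This explains why the MCI sets observed there are not finitely determined and do not touch $\partial\X$. For every $\alpha>\alpha^\dagger$, the MCI set is a polygon that touches $\partial\X$.
\end{exmp}

\section{Conclusion}
\label{sec:conclusion}

For strictly stable systems without a control input, finite determinedness can fail for at most one scaling. With a control input and polytopic constraints, it can fail on any prescribed compact set of input scalings, or on any prescribed closed set of disturbance scalings up to the CSF. For input scalings of strictly stable controllable systems, Thm.~\ref{thm:main} identifies the possible exceptional sets up to countably many points. We have not determined which countable sets can be removed from an admissible set. The constraints we construct are highly structured, and the dimension $23$ has not been optimized. The behavior of generic constraints and the smallest dimension in which a Cantor set of exceptional scalings occurs remain open.

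\begin{thebibliography}{99}

\bibitem{Bertsekas1972}
D.~P. Bertsekas. Infinite time reachability of state-space regions by using feedback control. \emph{IEEE Trans. Autom. Control}, 17(5):604--613, 1972.

\bibitem{Blanchini1994}
F.~Blanchini. Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions. \emph{IEEE Trans. Autom. Control}, 39(2):428--433, 1994.

\bibitem{Blondel2001}
V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. Syst. Sci.}, 62(3):442--462, 2001.

\bibitem{Cassaigne2017}
J.~Cassaigne, N.~Ollinger, and R.~Torres-Avil\'es. A small minimal aperiodic reversible Turing machine. \emph{J. Comput. Syst. Sci.}, 84:288--301, 2017.

\bibitem{Hempel2015}
A.~B. Hempel, P.~J. Goulart, and J.~Lygeros. Inverse parametric optimization with an application to hybrid system control. \emph{IEEE Trans. Autom. Control}, 60(4):1064--1069, 2015.

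\bibitem{Hooper1966}
P.~K. Hooper. The undecidability of the Turing machine immortality problem. \emph{J. Symbolic Logic}, 31(2):219--234, 1966.

\bibitem{Hu2001}
T.~Hu and Z.~Lin. \emph{Control Systems with Actuator Saturation}. Birkh\"auser, 2001.

\bibitem{Jeandel2012}
E.~Jeandel. On immortal configurations in Turing machines. In \emph{Proc. of Computability in Europe}, 2012.

\bibitem{Kari2008}
J.~Kari and N.~Ollinger. Periodicity and immortality in reversible computing. In \emph{Proc. of Mathematical Foundations of Computer Science}, 2008.

\bibitem{Koiran1994}
P.~Koiran, M.~Cosnard, and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theor. Comput. Sci.}, 132:113--128, 1994.

\bibitem{Kreisel1957}
G.~Kreisel and D.~Lacombe. Ensembles r\'ecursivement mesurables et ensembles r\'ecursivement ouverts ou ferm\'es. \emph{C. R. Acad. Sci. Paris}, 245:1106--1109, 1957.

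\bibitem{Liu2022}
Z.~Liu and N.~Ozay. On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems. arXiv:2207.04726, 2022.

\bibitem{Lofberg2026}
J.~L\"ofberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

\bibitem{Rockafellar1970}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rungger2017}
M.~Rungger and P.~Tabuada. Computing robust controlled invariant sets of linear systems. \emph{IEEE Trans. Autom. Control}, 62(7):3665--3670, 2017. arXiv:1601.00416.

\bibitem{SchulzeDarup2014}
M.~Schulze~Darup and M.~M\"onnigmann. On general relations between null-controllable and controlled invariant sets for linear constrained systems. In \emph{Proc. of the 53rd IEEE Conference on Decision and Control}, pages 6323--6328, 2014.

\bibitem{SSC2016}
M.~Schulze~Darup, R.~M. Schaich, and M.~Cannon. How scaling of the disturbance set affects robust positively invariant sets for linear systems. arXiv:1606.01005, 2016.

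\bibitem{Trodden2019}
P.~A. Trodden, J.~M. Maestre, and H.~Ishii. Actuation attacks on constrained linear systems: a set-theoretic analysis. arXiv:1911.06736, 2019.

\end{thebibliography}

\appendix
\section{Supplementary proofs}

\begin{proof}[Proof of Lem.~\ref{lem:dc}]
Differences of polyhedral functions are closed under sums, changes of sign, maxima, and minima, because
\[
\max\{g-h,\ g'-h'\}=\max\{g+h',\ g'+h\}-(h+h').
\]
The sets $\Z_i$ are compact and disjoint, so the maps $f_i$ define a Lipschitz map on $\Z$. Let $F$ be one of its components, with a rational Lipschitz constant $\kappa$ for the maximum norm. The function
\[
\zeta\mapsto\min_{\zeta'\in\Z}\big(F(\zeta')+\kappa\,\|\zeta-\zeta'\|_\infty\big)
\]
agrees with $F$ on $\Z$. If the minimum is restricted to one of the polytopes that form $\Z$, the result is polyhedral, since its epigraph is a projection of a polyhedron. The function is thus a minimum of finitely many polyhedral functions. Clipping its values to $[0,1]$ gives the required component of $f$. The distance function is the unclipped case $F=0$, $\kappa=1$. All operations preserve rationality.
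\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:planar}]
Choose coordinates in which $A=\rho U$ for a rotation $U$. Write $\Cc:=\Cc_{\max}^\alpha$, $\Pp:=-\alpha A^{-1}E\D^\ast$, and $\Pi(\mathcal S):=A^{-1}\mathcal S\oplus\Pp$. The map $\Pi$ is a contraction on nonempty compact sets in the Hausdorff metric, and its fixed point is $\alpha\Rr$. Maximality of $\Cc$ gives $\Cc=\X\cap\Pi(\Cc)$. In particular, $\Cc\subseteq\Pi^k(\Cc)$ for all $k$, and so $\Cc\subseteq\alpha\Rr$.

Let $\alpha\le\alpha^\dagger$. Then $\alpha\Rr\subseteq\X$ is controlled invariant, and $\Cc=\alpha\Rr$. This set meets $\partial\X$ exactly if $\alpha=\alpha^\dagger$. If it were a polygon, then $\Cc=A^{-1}\Cc\oplus\Pp$ would imply that $U^{-1}$ maps its finite set of edge normals into itself. This is impossible for an irrational rotation.

Let $\alpha>\alpha^\dagger$. Then $\Cc\supseteq\alpha^\dagger\Rr$ is a C-set. Since $\alpha\Rr\nsubseteq\X$, we have $\Pi(\Cc)\neq\Cc$ and thus $\Pi(\Cc)\nsubseteq\X$. The convex set $\Pi(\Cc)$ contains the origin, so it meets $\partial\X$, and hence so does $\Cc$. Moreover, the support function of $\Pi(\Cc)$ exceeds that of $\Cc$ on a nonempty open subset $\Omega$ of the unit circle.

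Let $\mathcal N$ be the set of unit vectors that are the only outer unit normal of $\Cc$ at some boundary point. Let $\Sigma$ be the finite set of outer unit edge normals of $\X$ and $\Pp$, where a segment has two such normals. We claim that
\begin{equation}
\label{eq:normals}
\nu\in\mathcal N\setminus\Sigma\quad\Longrightarrow\quad\nu\notin\Omega\ \text{ and }\ U\nu\in\mathcal N .
\end{equation}
Let $\nu$ be the only unit normal at $x\in\partial\Cc$. If $x$ were on an edge of $\X$, the normal of this edge would equal $\nu$. So $x\in\operatorname{int}(\X)$, and $\Cc$ and $\Pi(\Cc)$ coincide near $x$. Thus $\nu$ is also the only unit normal of $\Pi(\Cc)$ at $x$, and $\nu\notin\Omega$. Write $x=A^{-1}c+p$ with $c\in\Cc$ and $p\in\Pp$. The normal cone of $\Pi(\Cc)$ at $x$ is the intersection of those of $A^{-1}\Cc$ at $A^{-1}c$ and of $\Pp$ at $p$. The second cone contains $\nu$ in its interior because $\nu\notin\Sigma$. The first cone is convex and pointed, so it must be the ray through $\nu$. Hence $U\nu$ is the only unit normal of $\Cc$ at $c$, which proves \eqref{eq:normals}.

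Every orbit of $U$ is dense in the circle. By compactness, there is a $k$ such that each unit vector $\nu$ satisfies $U^j\nu\in\Omega$ for some $j\le k$. Now \eqref{eq:normals} yields $\mathcal N\subseteq\bigcup_{j=0}^kU^{-j}\Sigma$, so $\mathcal N$ is finite. A full-dimensional closed convex set is the intersection of its supporting half-spaces at the boundary points with a unique normal \cite[Thm.~18.8]{Rockafellar1970}. Therefore $\Cc$ is a polygon.
\end{proof}

\end{document}
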